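# Causal Matrix Completion with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal matrix completion asks for a single entry of a low-rank matrix when hidden factors drive both the outcomes and the missingness pattern. Agarwal, Dahleh, Shah and Shen obtained error $\tilde O(N^{-1/4})$ from fully observed $N\times N$ "anchor" blocks, and later work reached $N^{-1/2}$ in panel designs. These theorems require the noise to be centered given the final pattern. That requirement generally fails under *feedback*, when outcomes already seen influence what is observed next.

We allow entries to be revealed in any order, by any policy that depends on the latent factors and on all past outcomes. In this model no estimator based only on the final data matrix is uniformly consistent. With time stamps, however, an $M\times N$ anchor yields entry-wise error $\tilde O(r^2/\sqrt d)$. Here $r$ is the rank, and the *lead* $d\le\min\{M,N\}$ measures how much of the anchor was revealed no later than the target's row and column. Without feedback, $d=\min\{M,N\}$. For fixed rank, we prove a lower bound that matches up to logarithms over the whole range of $d$.

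## 1 Introduction

Matrix completion is now a standard way to impute counterfactuals. Rows are units, columns are treatments, and low-rank structure supplies the unobserved potential outcomes. Theorem 2 of Agarwal, Dahleh, Shah and Shen [ADSS21] justifies this entry by entry, with latent confounding and with no model for the propensities. It rests on two conditions: (i) the target has a fully observed, well-conditioned anchor block; (ii) the noise is independent and centered given the latent factors *and the entire missingness pattern*. Two examples show why (ii) is restrictive.

First, consider a recommender system. Whether a viewer keeps watching depends on how much she enjoyed the last film, including the idiosyncratic part of that experience. Viewers who watch enough films to become anchor rows have therefore been selected on their noise. So have the films that a platform promotes until they become anchor columns.

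Second, consider patients who try several therapies. A physician chooses the next therapy, or stops, using both private knowledge of the patient and the responses so far. Different patients meet the same therapies in different orders.

Both examples combine latent confounding with feedback. The entry-wise results we know of that permit feedback put all units on a common schedule [AHWW23, DTT+22]. This paper extends the anchor theorem to arbitrary schedules and determines the resulting minimax rate, up to logarithms, for fixed rank.

### 1.1 How Feedback can Bias Inference: A Teaser

Give each user a taste $u_a=\pm1$. User $a$ rates film $j$ as $\pm1$ with mean $u_av_j$, where $v_j=\pm1/3$. Half of the users rate the whole catalogue at once. The others try film $j$ first, and rate the rest only if it surprises them, that is, if their rating and its mean have opposite signs.

About two thirds of the rows end up fully observed, so the anchor is enormous. Yet within those rows the rating of film $j$ is a fair coin, independent of taste. In fact, the whole data matrix has the same law for both signs of $v_j$. Only the order of the observations distinguishes them.

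### 1.2 Problem Statement

Let $A\in\mathbb R^{m\times n}$, with $m,n\ge2$, be the matrix of expected potential outcomes, and let $Y_{ab}=A_{ab}+\varepsilon_{ab}$. In rounds $t=1,\dots,T$, disjoint and possibly empty sets of cells $\Omega_t$ are revealed. The time stamp $t_{ab}$ is the round in which $(a,b)$ is revealed, or $\infty$ if it never is. Put $\widetilde Y_{ab}=Y_{ab}$ if $t_{ab}<\infty$, and $\widetilde Y_{ab}=\star$ otherwise. The *record* consists of $\widetilde Y$ and the time stamps. Our goal is to estimate a given entry $A_{ij}$ from the record.

### 1.3 Contributions & Paper Organization

**Section 2: Related works.** We review entry-wise guarantees with and without feedback.

**Section 3: Causal framework.** We state the model, which contains that of [ADSS21] as its one-round case, and define the lead. Proposition 1 shows that an estimator needs both the time stamps and data from outside the anchor.

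**Section 4: An algorithmic solution.** We introduce time-stamped synthetic neighbors (TSN). It does not need to know the policy, the noise level or the lead.

**Section 5: Theoretical results.** Theorem 1 gives the entry-wise rate $\tilde O(r^2/\sqrt d)$. Theorem 2 shows that the dependence on $d$ cannot be improved. All proofs are in the appendices.

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf I$ for the identity matrix, $\mathbf e_\ell$ for a standard basis vector, and $E=[\varepsilon_{ab}]$. For a matrix $X$, $\tau_\ell(X)$ is its $\ell$-th largest singular value, $X^\dagger$ is its pseudoinverse, and subscripted index sets denote submatrices. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The rows observed in column $j$ form $\mathsf{NR}(j)=\{a:t_{aj}<\infty\}$.

Given $\delta\in(0,1)$, we put $L=\log(mn/\delta)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters $\sigma$ and $\kappa$ introduced below, and $\tilde O$ also hides logarithms.

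## 2 Related Works

**Exogenous patterns.** The synthetic nearest neighbors (SNN) estimator was introduced in [ADSS21]. In the recent revision [ADSS26], Theorem 1 gives error $\tilde O(rN^{-1/2}+r^{1/2}N^{-1/4})$ for an $N\times N$ anchor, and feasible inference is developed. Bai and Ng [BN21], Choi and Yuan [CY23], and Yan and Wainwright [YW24] treat block and staggered designs. The last of these attains the instance-optimal error, of order $\sqrt{r/N}$ for incoherent factors. Chen, Xi and Yu [CXY24] handle arbitrary patterns for additive and rank-one matrices. All of these works take the pattern to be exogenous to the noise.

**Feedback on a common schedule.** Two papers are closest to ours. Agarwal, Harris, Whitehouse and Wu [AHWW23] analyze principal component regression with adaptively chosen units and actions. There, each unit's complete vector of pre-treatment measurements is seen before its action is chosen. Dwivedi et al. [DTT+22] give unit-by-time guarantees in sequential experiments with i.i.d. latent factors and a positive exploration rate. With finitely many unit types, their error decays as the inverse fourth root of the number of periods. Selection on both latent traits and past observations is also studied for treatment effects in panels [AH23, Zha26]. In all of these, the units share one ordering of the measurements.

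**Adaptive regression.** Under arbitrary adaptivity, the squared error for one regression coefficient can grow by a factor of the dimension [KDL+21, LYG+23]. Our model has about $r(m+n)$ parameters, so a near-parametric entry-wise rate is not automatic.

**Borrowed tools.** We use self-normalized martingale bounds [dlPKL04, APS11] and the matrix Chernoff inequality [Tro12]. The principle that a data-dependent rule is safe when it has a short description comes from sample compression [LW86] and adaptive data analysis [DFH+15]. We shorten descriptions by random sampling, as in Maurey's method [Pis81]. Our weights are a relative of entropy balancing [Hai12]. The lower bounds use the overlap of two densities, as in maximal coupling, to create selection bias of the kind described by Berkson [Ber46].

## 3 A Causal Framework for Matrix Completion with Feedback

### 3.1 Assumptions

**Assumption 1 (Bounded factor model).** $A_{ab}=\langle u_a,v_b\rangle\in[-1,1]$, where $u_a,v_b\in\mathbb R^r$ are the rows of $U$ and $V$, and $r\le\min\{m,n\}$.

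**Assumption 2 (Selection on latent factors and the past).** There is a filtration $(\mathcal F_t)$ such that $U$ and $V$ are $\mathcal F_0$-measurable, $\Omega_t$ is $\mathcal F_{t-1}$-measurable, and the noise on $\Omega_t$ is $\mathcal F_t$-measurable. For all $\mathcal F_{t-1}$-measurable coefficients $\lambda_{ab}$,
$$\mathbb E\Big[\exp\Big(\sum_{(a,b)\in\Omega_t}\lambda_{ab}\varepsilon_{ab}\Big)\,\Big|\,\mathcal F_{t-1}\Big]\le\exp\Big(\frac{\sigma^2}{2}\sum_{(a,b)\in\Omega_t}\lambda_{ab}^2\Big).$$

**Interpretation.** The policy may know $A$ and every outcome revealed so far. It may be deterministic, pool information across units, and stop whenever it likes. It may not see the noise of a cell before revealing it.

### 3.2 Anchors and Their Lead

As in [ADSS21], an *anchor* for $(i,j)$ is a set $\mathcal R$ of $M$ rows and a set $\mathcal C$ of $N$ columns such that $\mathcal R\times\mathcal C$, $\mathcal R\times\{j\}$ and $\{i\}\times\mathcal C$ are all revealed. Fix $\kappa\in(0,1]$. The anchor is *well balanced* if
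$$\kappa MN/r\le\tau_r(A_{\mathcal R,\mathcal C})^2\le\tau_1(A_{\mathcal R,\mathcal C})^2\le MN/(\kappa r).\tag{1}$$

The *early columns* of a row $a\in\mathsf{NR}(j)$ are
$$P_a=\{b\in\mathcal C:t_{ab}\le t_{aj}\}.$$
Call $(h,k)\in[M]\times[N]$ *attained* if some set $\mathcal I_0\subseteq\mathcal R$ of $h$ rows satisfies
$$\tau_r(A_{\mathcal I_0,\mathcal C})^2\ge\frac{\kappa hN}{r},\qquad \sum_{b\in P_a}v_bv_b^\top\succeq\frac kN\sum_{b\in\mathcal C}v_bv_b^\top\quad\text{for all }a\in\mathcal I_0.\tag{2}$$
Let $d_{\rm col}$ be the largest value of
$$d(h,k)=k\min\{1,h/N\}$$
over attained pairs, or $0$ if there are none. Define $d_{\rm row}$ in the same way for the transposed problem, which compares $t_{ab}$ with $t_{ib}$. The **lead** of the anchor is
$$d=\min\{d_{\rm col},d_{\rm row}\}\le\min\{M,N\}.$$

**Interpretation.** Condition (2) says that $h$ representative anchor rows had each supplied $k$ columns' worth of information by the time they met column $j$.

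For a well-balanced rank-one anchor with factors of constant magnitude, this is a simple count: $(h,k)$ is attained exactly when $h$ anchor rows have $|P_a|\ge k$. For instance, if half of the anchor rows meet column $j$ after half of the anchor columns, then $d_{\rm col}\ge\min\{M,N\}/4$. The sets $P_a$ may all differ, and the early cells need not contain any large fully observed block.

### 3.3 Identification

Under feedback, even an anchor with a large lead does not identify $A_{ij}$ from the inputs that SNN uses.

**Proposition 1.** *Let $N$ be even, $m=4N+1$ and $n=N+1$. For each statement below, there are two models that satisfy it and obey Assumptions 1 and 2 with $r=\sigma=1$. One has $A_{ij}=1/3$ and the other has $A_{ij}=-1/3$. In both, with probability at least $1-e^{-N/2}$, the fully observed rows form a well-balanced anchor with $\kappa=1$ and $d\ge N/2$.*

*(a) The matrix $\widetilde Y$ has the same law under the two models.*

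*(b) The record of the anchor rows and row $i$, including time stamps, has the same law under the two models.*

**Interpretation.** By (a), any estimator that ignores time stamps errs by at least $1/3$, with probability at least $1/2$, in one of the two models. This covers SNN with any anchors chosen from $\widetilde Y$. By (b), the same holds for an estimator that uses time stamps but discards the rows that dropped out.

## 4 TSN: Matrix Completion with Feedback

We use the following smooth version of soft thresholding:
$$\psi(x)=\log(1+e^{x-2L})-\log(1+e^{-x-2L}).$$

### 4.1 Algorithm

**Algorithm 1: TSN$(i,j)$.** The inputs are the record, an anchor $(\mathcal R,\mathcal C)$, and $r,\kappa,\delta$.

1. **Embed.** Compute the rank-$r$ truncated SVD $\hat U\hat\Sigma\hat V^\top$ of $Y_{\mathcal R,\mathcal C}$. For $b\in\mathcal C$, let $w_b$ be row $b$ of $\sqrt N\hat V$, with each coordinate rounded toward zero to a multiple of $1/(mn)$.

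2. **Fit on early data.** For each $a\in\mathsf{NR}(j)$, set
$$G_a=\sum_{b\in P_a}w_bw_b^\top,\qquad \hat f_a=G_a^\dagger\sum_{b\in P_a}w_bY_{ab}.$$

3. **Screen.** For each $k\in[N]$, let $s=1+\lfloor200LN\max_b\|w_b\|^2/k\rfloor$. Draw $b_1,\dots,b_s$ independently and uniformly from $\mathcal C$, and set
$$\mathcal I_k=\Big\{a\in\mathsf{NR}(j):\ \frac Ns\sum_{l:\ t_{ab_l}\le t_{aj}}w_{b_l}w_{b_l}^\top\succeq\frac k4\mathbf I\Big\}.\tag{3}$$

4. **Balance.** Let $Z=12L\sqrt r/\kappa$. A pair $(h,k)\in[M]\times[N]$ *passes* if, for every $\ell\in[r]$, there is $z\in\mathbb R^r$ with $\|z\|\le Z$ such that
$$\sum_{a\in\mathcal I_k}\beta^{(\ell)}_a\hat f_a=\mathbf e_\ell,\qquad\text{where }\ \beta^{(\ell)}_a=\frac{\sqrt r}{hL}\,\psi(\langle\hat f_a,z\rangle).\tag{4}$$
Choose a passing pair with the largest $d(h,k)$. Define $\hat g\in\mathbb R^r$ by $\langle\hat g,\mathbf e_\ell\rangle=\sum_{a\in\mathcal I_k}\beta_a^{(\ell)}Y_{aj}$.

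5. **Combine.** Repeat Steps 1–4 on the transposed problem, with the same SVD, to obtain $\hat p$. Output $\hat A_{ij}=\hat p^\top\hat\Sigma\hat g/\sqrt{MN}$, clipped to $[-1,1]$. If either run has no passing pair, output $0$.

Equation (4) is the first-order condition of a smooth convex function of $z$. TSN therefore needs one SVD and polynomially many $r$-dimensional linear-algebra and convex problems.

### 4.2 Interpretation

Step 3 admits a row according to what had been revealed when it met column $j$, whether or not the row later joined the anchor. This resembles an intention-to-treat analysis.

The difficulty is that $\mathcal C$ and the vectors $w_b$ are determined afterwards, and may themselves encode the noise in column $j$. A test based directly on $G_a$ would involve all $N$ vectors, which is too many for a union bound. The test (3) involves only $\tilde O(rN/k)$ of them.

Step 4 builds synthetic neighbors from the admitted rows. Many of these rows may be uninformative, since we assume no spectral condition outside the anchor. The function $\psi$ keeps their total weight under control.

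## 5 Theoretical Results

### 5.1 Finite-sample Consistency

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the anchors be chosen as arbitrary functions of the record. With probability at least $1-\delta$, simultaneously for every $(i,j)$ whose anchor is well balanced and has lead $d>0$,*
$$|\hat A_{ij}-A_{ij}|\le C(\sigma,\kappa)\,\frac{r^2\log^2(mn/\delta)}{\sqrt d}.$$

**Corollary 1.** *Let Assumptions 1–7 of [ADSS21] hold for an $M\times N$ anchor whose mean has rank $r$, as in their Theorem 2. Run TSN on the rows $\mathcal R\cup\{i\}$ and columns $\mathcal C\cup\{j\}$, giving all observed cells the same time stamp. With probability at least $1-\delta$,*
$$|\hat A_{ij}-A_{ij}|\lesssim\frac{r^2\log^2(4MN/\delta)}{\sqrt{\min\{M,N\}}}.$$

### 5.2 Minimax Optimality

The next result shows that both factors in $d(h,k)$ are necessary.

**Theorem 2.** *Let $M,N,h,k$ be powers of two with $h\le M$, $4\le k\le N$ and $d_0:=d(h,k)\ge1$. Let $\Lambda\ge2$ be an integer, and let $m>80\Lambda M$ and $n>80\Lambda N$. There are two models satisfying Assumptions 1 and 2, with $r=1$ and independent standard Gaussian noise, such that:*

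*(i) The record has the same law under both.*

*(ii) $A_{ij}$ is nonrandom under each, and its two values differ by at least*
$$\frac1{20}\min\Big\{1,\sqrt{\frac{\log\Lambda}{d_0}}\Big\}.$$

*(iii) Under each, with probability at least $0.9$, $(i,j)$ has an $M\times N$ anchor that is well balanced with $\kappa=1/16$. In this anchor, $h$ rows have exactly $k$ early columns, the other rows have none, and $d_0/4\le d\le4d_0$.*

*Consequently, for any estimator, one of the two models gives probability at least $0.4$ to the event that this anchor exists and the error is at least half the gap in (ii).*

### 5.3 Discussion of Results

**Comparison with earlier rates.** Take $r$ fixed and $M=N$. Corollary 1 replaces the $N^{-1/4}$ in the finite-sample bounds of [ADSS21, ADSS26] by $\tilde O(N^{-1/2})$. For exogenous panels this exponent is already known, with sharper dependence on $r$ and on logarithms [YW24]. The new content of Theorem 1 is that the same exponent holds under arbitrary confounding and feedback whenever $d\asymp N$. In that class, Proposition 1 rules out consistency for every method that sees only $\widetilde Y$.

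**Common schedules.** Suppose a panel is revealed period by period, and the anchor columns precede column $j$. Then $d=\min\{M,N\}$ for a well-balanced anchor, whatever the assignment and attrition rules. The same holds if units arrive one at a time, each showing the anchor columns first, with unit $i$ last. These familiar schedules sit at the top of the range of $d$, and Theorems 1 and 2 cover the whole range.

**Sample complexity.** For fixed rank, TSN is consistent when $d/\log^4(mn)\to\infty$. When $d$ stays bounded, no estimator is uniformly consistent, however large the anchor. The factor $\sqrt{\log\Lambda}$ shows that some logarithmic dependence on the size of the ambient matrix is unavoidable.

**Asymptotic normality.** Take $h=k=M=N$ in Theorem 2. Any estimator then has a single law under two targets that are at least of order $N^{-1/2}$ apart. It cannot be asymptotically normal around both at scale $N^{-1/2}$. A central limit theorem at that scale therefore requires restrictions on the policy.

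### 5.4 Discussion of Assumptions

Condition (1) requires the anchor to have the rank of the matrix on which TSN is run. That matrix may be any submatrix determined by $\mathcal F_0$, as in Corollary 1. TSN takes $r$ and $\kappa$ as inputs.

We do not claim that the factor $r^2L^2$ is sharp. Theorem 2 is a worst-case statement for each $(h,k)$, and particular schedules may allow better rates.

## References

- [ADSS21] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Causal matrix completion. arXiv:2109.15154.
- [ADSS26] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Synthetic nearest neighbors: extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
- [AH23] D. Arkhangelsky, D. Hirshberg. Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.
- [AHWW23] A. Agarwal, K. Harris, J. Whitehouse, Z. S. Wu. Adaptive principal component regression with applications to panel data. NeurIPS, 2023.
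- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- [Ber46] J. Berkson. Limitations of the application of fourfold table analysis to hospital data. Biometrics Bulletin, 1946.
- [BN21] J. Bai, S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. JASA, 2021.
- [CXY24] Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- [CY23] J. Choi, M. Yuan. Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- [dlPKL04] V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability, 2004.
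- [DTT+22] R. Dwivedi, K. Tian, S. Tomkins, P. Klasnja, S. Murphy, D. Shah. Counterfactual inference in sequential experiments. arXiv:2202.06891.
- [Hai12] J. Hainmueller. Entropy balancing for causal effects. Political Analysis, 2012.
- [KDL+21] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- [LYG+23] L. Lin, M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1981.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- [YW24] Y. Yan, M. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.
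- [Zha26] W. Zhang. Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

## Appendix A. Proof of Proposition 1

Let $\mathcal C=[n]\setminus\{j\}$. On these columns, set $v_b=1$ and use no noise. Let $v_j=\pm1/3$ according to the model, let $u_i=1$, and let the other $u_a$ be independent uniform signs. Given the factors, the $Y_{aj}\in\{\pm1\}$ are independent with means $u_av_j$. By Hoeffding's lemma we may take $\sigma=1$.

Give each row $a\ne i$ a fair coin, included in $\mathcal F_0$. Call the row *completed* if its coin shows heads or $Y_{aj}A_{aj}<0$. The event $Y_{aj}A_{aj}<0$ has probability $1/3$. Hence, in both models and for $y=\pm1$,
$$\mathbb P(\text{completed},\,Y_{aj}=y\mid u_a)=\tfrac13,\qquad\mathbb P(\text{not completed},\,Y_{aj}=y)=\tfrac16.\tag{5}$$
By Hoeffding's inequality, at least $N$ of the $4N$ coins show heads with probability at least $1-e^{-N/2}$.

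(a) Round 1 reveals $(a,j)$ for all $a\ne i$, together with the entire rows whose coins show heads. Round 2 reveals the other completed rows and $\{i\}\times\mathcal C$. A completed row displays $(u_a,Y_{aj})$, and any other row $a\ne i$ displays only $Y_{aj}$. By (5), $\widetilde Y$ has the same law in both models. When there are at least $N$ heads, $d=N$.

(b) Round 1 instead reveals, in each row $a\ne i$, column $j$ and an independent, uniformly random half of $\mathcal C$. Round 2 reveals the rest of the completed rows and $\{i\}\times\mathcal C$. The first identity in (5) gives the claim. When there are at least $N$ heads, $d=N/2$.

In both cases the anchor has rank one and entries $\pm1$, so (1) holds with $\kappa=1$. ∎

## Appendix B. Proof of Theorem 1

We use three lemmas, which are proved in Sections B.1–B.3. Call vectors $x_{ab}$ *predictable* if $x_{ab}\mathbf 1\{(a,b)\in\Omega_t\}$ is $\mathcal F_{t-1}$-measurable for every $t$.

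**Lemma 1** (cf. [dlPKL04, APS11]). *For predictable $x_{ab}$, let $\xi=\sum x_{ab}\varepsilon_{ab}$ and $G=\sum x_{ab}x_{ab}^\top$, with both sums over revealed cells. For $\zeta>0$, with probability at least $1-e^{-\zeta}$,*
$$\xi^\top(\mathbf I+G)^{-1}\xi\le\sigma^2\big(\log\det(\mathbf I+G)+2\zeta\big).$$

**Lemma 2.** *The function $\psi$ is $1$-Lipschitz, and for all real $x,x'$:*

*(a) $\psi(x)^2\le x\psi(x)$;*

*(b) $x\psi(x)\ge x^2/2-9L^2/2$;*

*(c) $|\psi(x)|\le x\psi(x)/L+1/m$;*

*(d) $|\psi(x)-\psi(x')|\le3|x-x'|\,(|\psi(x)|+1/m)$ whenever $|x-x'|\le1$.*

Let $\mathcal N\subset\mathbb R^m$ be an $\mathcal F_0$-measurable $(1/n)$-net of the ball of radius $2Z\sqrt m$ in the column space of $U$. By the volume bound we may take $|\mathcal N|\le(1+4Zn\sqrt m)^r$, so $\log|\mathcal N|\lesssim rL$. For $a\in\mathsf{NR}(j)$, put $\xi_a=\sum_{b\in P_a}w_b\varepsilon_{ab}$.

**Lemma 3.** *With probability at least $1-\delta$, the following statements and their transposes hold for all targets.*

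*(E1) Every fully revealed block satisfies $\|E_{\mathcal R',\mathcal C'}\|\lesssim\sqrt{(|\mathcal R'|+|\mathcal C'|)L}$. In particular, $|\varepsilon_{ab}|\lesssim\sqrt L$ on revealed cells.*

*(E2) For every $\mathcal H\subseteq\mathsf{NR}(j)$,*
$$\sum_{a\in\mathcal H}\xi_a^\top(\mathbf I+G_a)^{-1}\xi_a\lesssim r(|\mathcal H|+N)L.$$

*(E3) For every $k$, with its sample size $s$, and every $y\in\mathcal N$,*
$$\Big|\sum_{a\in\mathcal I_k}\psi(y_a)\varepsilon_{aj}\Big|\lesssim\Big(1+\sum_{a\in\mathcal I_k}\psi(y_a)^2\Big)^{1/2}\sqrt{srL}.$$

*(E4) For every $k$ and $a\in\mathsf{NR}(j)$,*
$$G_a\succeq\tfrac k2\mathbf I\ \Longrightarrow\ a\in\mathcal I_k\ \Longrightarrow\ G_a\succeq\tfrac k8\mathbf I.$$

We work on this event, and the rest of the argument is deterministic. The error is at most $2$ because of clipping. We may therefore assume $d\ge C_0r^4L^4$ for a large constant $C_0=C_0(\sigma,\kappa)$. No implicit constant below depends on $C_0$.

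Put $\eta=\sqrt{rL/d}$. Call $(h,k)$ *large* if $d(h,k)\ge d$. A pair attaining $d_{\rm col}$ is large, and every large pair satisfies
$$\frac{M+N}{M}\le\frac{h+N}{h}\le\frac{2k}{d}.\tag{6}$$

*Choosing coordinates.* Let $\epsilon=\|E_{\mathcal R,\mathcal C}\|$. By (E1) and $d\le\min\{M,N\}$,
$$\epsilon\lesssim\sqrt{(M+N)L}\lesssim\sqrt{MNL/d}.$$
By (1) and Weyl's inequality, every diagonal entry of $\hat\Sigma$ is $\asymp\sqrt{MN/r}$ and is at least $2\epsilon$. For $b\in[n]$, define
$$g_b=\sqrt N\,\hat\Sigma^{-1}\hat U^\top A_{\mathcal R,b}=Qv_b,\qquad Q=\sqrt N\,\hat\Sigma^{-1}\hat U^\top U_{\mathcal R}.$$
Replacing $A$ by $Y$ in this formula gives row $b$ of $\sqrt N\hat V$ for $b\in\mathcal C$. Hence $\|g_b\|\lesssim\sqrt r$ and, by (E1), $\|w_b\|\lesssim\sqrt{rL}$. It follows that
$$s\lesssim rL^2N/k.\tag{7}$$

Let $\Gamma$ and $W$ have rows $g_b$ and $w_b$, for $b\in\mathcal C$. Rounding moves $\sqrt N\hat V$ by at most $\sqrt{Nr}/(mn)\le1$ in operator norm. So both $\|\Gamma-\sqrt N\hat V\|$ and $\|\Gamma-W\|$ are at most $\omega:=1+\sqrt N\epsilon\|\hat\Sigma^{-1}\|$. For every large pair, (6) gives
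$$\omega\lesssim\sqrt{rL(M+N)/M}\lesssim\eta\sqrt k,\qquad\text{and hence}\qquad\omega\le\sqrt k/10\le\sqrt N/10.\tag{8}$$
The singular values of $\Gamma$ therefore lie in $[0.9\sqrt N,1.1\sqrt N]$, and $Q$ is invertible. Set $f_a=Q^{-\top}u_a$. Then $A_{ab}=\langle f_a,g_b\rangle$ for all $a,b$. Since $\|\Gamma f_a\|=\|A_{a,\mathcal C}\|\le\sqrt N$, we have $\|f_a\|\le2$.

*Accuracy of the early fits.* Let $(h,k)$ be large, and put $\Delta_a=\hat f_a-f_a$ for $a\in\mathcal I_k$. By (E4), $G_a\succeq(k/8)\mathbf I$, so
$$\Delta_a=G_a^{-1}W_{P_a}^\top(\Gamma-W)_{P_a}f_a+G_a^{-1}\xi_a.$$
The first term has norm at most $2\omega\sqrt{8/k}\lesssim\eta$. Since $\mathbf I+G_a\preceq9G_a$, the second has squared norm at most $(72/k)\,\xi_a^\top(\mathbf I+G_a)^{-1}\xi_a$. By (E2) and (6),
$$\sum_{a\in\mathcal H}\|\Delta_a\|^2\lesssim h\eta^2\qquad\text{for every }\mathcal H\subseteq\mathcal I_k\text{ with }|\mathcal H|\le h.\tag{9}$$

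*A large pair passes.* Let $(h,k)$ attain $d_{\rm col}$, with $\mathcal I_0$ as in (2). For $a\in\mathcal I_0$, conjugating the second condition of (2) by $Q$ gives $\tau_r(\Gamma_{P_a})\ge0.9\sqrt k$. By (8), $G_a\succeq0.64k\,\mathbf I$. Thus $\mathcal I_0\subseteq\mathcal I_k$ by (E4).

The matrix $F$ with rows $f_a$, $a\in\mathcal I_0$, satisfies $F\Gamma^\top=A_{\mathcal I_0,\mathcal C}$. Hence $\tau_r(F)\ge\sqrt{\kappa h/r}/1.1$. Because $\eta\sqrt r$ is small, (9) yields
$$\sum_{a\in\mathcal I_0}\hat f_a\hat f_a^\top\succeq\frac{\kappa h}{4r}\mathbf I.$$
Let $\Psi$ be an antiderivative of $\psi$, and set
$$J(z)=\sum_{a\in\mathcal I_k}\Psi(\langle\hat f_a,z\rangle)-\frac{hL}{\sqrt r}z_\ell.$$
Apply Lemma 2(b) on $\mathcal I_0$, and use $x\psi(x)\ge0$ on the other rows. For $\|z\|=Z$, this gives
$$\langle\nabla J(z),z\rangle\ge\frac{\kappa h}{8r}Z^2-\frac92hL^2-\frac{hL}{\sqrt r}Z=hL^2\Big(\frac6\kappa-\frac92\Big)>0.$$
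So $J$ attains its minimum over the ball $\|z\|\le Z$ at an interior point. There $\nabla J=0$, which is (4). The pair therefore passes, and **the pair selected by TSN is large**.

*Decomposing the error.* From now on, $(h,k)$ is the selected pair and sums run over $\mathcal I_k$. Fix $\ell$, and let $z$ and $\beta$ be as in (4). Write $\nu=hL/\sqrt r$ and $x_a=\langle\hat f_a,z\rangle$, so that $\beta_a=\psi(x_a)/\nu$. Note that $1/\nu\le\sqrt{r/h}$.

Taking the inner product of (4) with $z$ gives $\sum_ax_a\psi(x_a)=\nu z_\ell\lesssim hL^2$. By Lemma 2(a) and (c),
$$\|\beta\|\lesssim\sqrt{r/h},\qquad\|\beta\|_1\lesssim\sqrt r.\tag{10}$$
The vector $(\langle f_a,z\rangle)_{a\in[m]}=UQ^{-1}z$ has norm at most $2Z\sqrt m$. Choose $y\in\mathcal N$ within distance $1/n\le\eta$ of it, and set $\beta_a'=\psi(y_a)/\nu$. By (4),
$$\langle\hat g-g_j,\mathbf e_\ell\rangle=-\sum_a\beta_a\langle\Delta_a,g_j\rangle+\sum_a(\beta_a-\beta'_a)\varepsilon_{aj}+\sum_a\beta'_a\varepsilon_{aj}.\tag{11}$$
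Let $\mathcal H$ consist of the $\min\{h,|\mathcal I_k|\}$ rows of $\mathcal I_k$ with the largest $\|\Delta_a\|$. By (9), every other row of $\mathcal I_k$ has $\|\Delta_a\|\lesssim\eta$.

*Bounding term 1.* Apply Cauchy–Schwarz and (9) on $\mathcal H$, and the uniform bound elsewhere. With (10),
$$\sum_a|\beta_a|\,\|\Delta_a\|\lesssim\eta\sqrt h\,\|\beta\|+\eta\|\beta\|_1\lesssim\eta\sqrt r.$$
Since $\|g_j\|\lesssim\sqrt r$, term 1 has magnitude $\lesssim r\eta=r^{3/2}L^{1/2}/\sqrt d$.

*Bounding term 2.* We have $|x_a-y_a|\le Z\|\Delta_a\|+\eta$. Since $\psi$ is $1$-Lipschitz, (9) gives
$$\|(\beta-\beta')_{\mathcal H}\|\lesssim Z\eta\sqrt h/\nu\le Z\eta\sqrt{r/h}.$$
Outside $\mathcal H$, we have $|x_a-y_a|\lesssim Z\eta\lesssim rL^{3/2}/\sqrt d$. For large $C_0$, both $|x_a-y_a|$ and $Z\eta$ are thus at most $1$. Lemma 2(d) then gives
$$|\beta_a-\beta_a'|\lesssim Z\eta\Big(|\beta_a|+\frac1{m\nu}\Big)\qquad(a\notin\mathcal H).$$
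Combining these two bounds with (10),
$$\|\beta-\beta'\|_1\lesssim Z\eta\sqrt r,\qquad\|\beta'\|\lesssim\sqrt{r/h}.\tag{12}$$
By (E1), term 2 has magnitude $\lesssim Z\eta\sqrt{rL}\lesssim r^{3/2}L^2/\sqrt d$.

*Bounding term 3.* Use (E3), (12), (7) and $N/(kh)\le1/d$:
$$\Big|\sum_a\beta'_a\varepsilon_{aj}\Big|\lesssim\Big(\frac1\nu+\|\beta'\|\Big)\sqrt{srL}\lesssim r\sqrt{\frac{sL}h}\lesssim\frac{r^{3/2}L^{3/2}}{\sqrt d}.$$

*Collecting terms.* Let $\rho=r^2L^2/\sqrt d\le1$. Summing the squares of (11) over $\ell$ gives $\|\hat g-g_j\|\lesssim\rho$. The transposed argument gives $\|\hat p-p_i\|\lesssim\rho$, where
$$p_i=\sqrt M\,\hat\Sigma^{-1}\hat V^\top A_{i,\mathcal C}^\top,\qquad\|p_i\|\lesssim\sqrt r.$$

Let $B=\hat U^\top A_{\mathcal R,\mathcal C}\hat V=(\hat U^\top U_{\mathcal R})(V_{\mathcal C}^\top\hat V)$. Then $\|B-\hat\Sigma\|\le\epsilon$, so $B$ is invertible and $\|\hat\Sigma B^{-1}\|\le2$. Both square factors of $B$ are invertible, and hence
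$$A_{ij}=A_{i,\mathcal C}\hat VB^{-1}\hat U^\top A_{\mathcal R,j}=\frac{p_i^\top\hat\Sigma B^{-1}\hat\Sigma\,g_j}{\sqrt{MN}}.$$
Moreover, $\|\hat\Sigma B^{-1}\hat\Sigma-\hat\Sigma\|=\|\hat\Sigma B^{-1}(\hat\Sigma-B)\|\le2\epsilon$ and $\|\hat\Sigma\|\lesssim\sqrt{MN/r}$. Clipping cannot increase the error, so
$$|\hat A_{ij}-A_{ij}|\lesssim\frac{r\epsilon}{\sqrt{MN}}+\frac{\rho\sqrt r+\rho^2}{\sqrt r}\lesssim\rho.\qquad∎$$

### B.1 Proof of Lemma 1

Fix a vector $\lambda$. Applying Assumption 2 in rounds $T,T-1,\dots,1$ gives
$$\mathbb E\exp\big(\langle\lambda,\xi\rangle/\sigma-\lambda^\top G\lambda/2\big)\le1.$$
Averaging over a standard Gaussian $\lambda$ yields
$$\mathbb E\Big[\det(\mathbf I+G)^{-1/2}\exp\Big(\frac{\xi^\top(\mathbf I+G)^{-1}\xi}{2\sigma^2}\Big)\Big]\le1.$$
Markov's inequality completes the proof. ∎

### B.2 Proof of Lemma 2

Let $\varsigma(x)=1/(1+e^{-x})$. The function $\psi$ is odd, and
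$$0<\psi'(x)=\varsigma(x-2L)+\varsigma(-x-2L)\le\varsigma(x)+\varsigma(-x)=1.$$
This gives the Lipschitz property and (a). For the remaining parts, take $x\ge0$ by symmetry.

We have $\psi(x)\ge x-2L-\log2\ge x-3L$. Together with $3Lx\le x^2/2+9L^2/2$, this gives (b).

If $x\le L$, then $\psi(x)\le e^{x-2L}\le1/m$. If $x>L$, then $\psi(x)\le x\psi(x)/L$. This gives (c).

Finally, $\varsigma(y)\le\log(1+e^y)$ implies $\psi'(x)\le\psi(x)+2e^{-2L}\le\psi(x)+1/m$. Also $\psi'(x+y)\le e^{|y|}\psi'(x)$, because $\varsigma$ has the same property. Integrating from $x$ to $x'$ gives (d). ∎

### B.3 Proof of Lemma 3

Fix a target. For (E1)–(E3), we apply Lemma 1 to families of predictable vectors indexed in advance. The data-dependent choice is always one member of the family.

Each member has an integer *size* $q\ge1$, and at most $e^{C_1qL}$ members have size $q$, where $C_1=C_1(\kappa)$. Taking $\zeta=(C_1+5)qL$ makes the total failure probability of a family at most $\sum_qe^{-5qL}\le2e^{-5L}$.

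*(E1).* A member consists of sets $\mathcal R',\mathcal C'$ and vectors $\alpha,\alpha'$ from fixed $1/4$-nets of the unit spheres of $\mathbb R^{\mathcal R'}$ and $\mathbb R^{\mathcal C'}$. Its size is $q=|\mathcal R'|+|\mathcal C'|$, and there are at most $(9(m+n))^q$ such members. Take $x_{ab}=\alpha_a\alpha'_b$ on the block and zero elsewhere. Then $G\le1$, so $|\xi|\lesssim\sqrt{qL}$. The operator norm of a fully revealed noise block is at most twice the maximum of $|\xi|$ over the nets.

*(E2).* Let $\mathcal W$ be the set of vectors in $[-\sqrt n,\sqrt n]^r$ whose coordinates are multiples of $1/(mn)$. It contains every $w_b$, and $|\mathcal W|\le e^{2rL}$.

A member consists of nonempty sets $\mathcal H\subseteq[m]$ and $\mathcal C'\subseteq[n]$, and vectors $(w'_b)\in\mathcal W^{\mathcal C'}$. Its size is $q=r(|\mathcal H|+|\mathcal C'|)$, and there are at most $e^{3qL}$ such members. For $(a,b)\in\mathcal H\times\mathcal C'$, let $x_{ab}\in(\mathbb R^r)^{\mathcal H}$ equal $w'_b\mathbf 1\{t_{ab}\le t_{aj}\}$ in block $a$ and zero in the other blocks. Set all other $x_{ab}$ to zero.

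When $(a,b)\in\Omega_t$, the indicator says that $(a,j)$ was not revealed before round $t$. These vectors are therefore predictable. The matrix $G$ is block diagonal, and $\log\det(\mathbf I+G)\le r|\mathcal H|\log(1+rn^2)\lesssim qL$. The member with $\mathcal C'=\mathcal C$ and $w'=w$ gives (E2).

*(E3).* A member consists of a point $y\in\mathcal N$, integers $N',k\in[n]$, and a list of $s$ pairs from $[n]\times\mathcal W$. Its size is $q=sr$, and there are at most $|\mathcal N|e^{5qL}$ such members. Substituting $N'$, $k$ and the list into (3) defines a set of rows $\mathcal I$.

When $(a,j)\in\Omega_t$, membership of $a$ in $\mathcal I$ is determined by $\Omega_1,\dots,\Omega_t$, all of which are $\mathcal F_{t-1}$-measurable. Thus $x_{aj}=\psi(y_a)\mathbf 1\{a\in\mathcal I\}$, with zeros outside column $j$, is predictable. Since $G\le\|y\|^2\le4Z^2m$, we have $\log(1+G)\lesssim L$. Every $\mathcal I_k$ is a set of this form, so (E3) follows.

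*(E4).* Condition on the record, and hence on the anchor. The matrix in (3) is a sum of independent positive semidefinite matrices of norm at most $b_*=k/(200L)$, and its mean is $G_a$.

The matrix Chernoff inequality [Tro12, Theorem 1.1] states that such a sum, if its mean has least eigenvalue $\mu$, has least eigenvalue at most $\mu/2$ with probability at most $re^{-\mu/(8b_*)}$. So if $G_a\succeq(k/2)\mathbf I$, then $a\notin\mathcal I_k$ with probability at most $re^{-12L}$.

Suppose instead that $\alpha^\top G_a\alpha<k/8$ for some unit vector $\alpha$. The scalar Chernoff bound in direction $\alpha$ gives $\mathbb P(a\in\mathcal I_k)\le e^{-k/(24b_*)}\le e^{-8L}$. A union bound over $(a,k)$ shows that (E4) fails with probability at most $e^{-7L}$.

Summing over all targets and both orientations, the total failure probability is at most $2mn\cdot7e^{-5L}\le\delta$. ∎

## Appendix C. Proof of Corollary 1

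Condition on the latent factors and the missingness pattern, as in [ADSS21], and use a single round. Their independent sub-Gaussian noise satisfies Assumption 2 after $\sigma$ is multiplied by a constant.

Their linear span assumption makes row $i$ a combination of the anchor rows. Their subspace assumption puts $A_{\mathcal R,j}$ in the column space of $A_{\mathcal R,\mathcal C}$. The submatrix on $(\mathcal R\cup\{i\})\times(\mathcal C\cup\{j\})$ therefore has rank $r$ and satisfies Assumption 1. It has at most $4MN$ cells.

Their spectral assumption reads $\tau_r\ge c\tau_1$ and $\|A_{\mathcal R,\mathcal C}\|_F^2\ge c'MN$. With bounded entries, this gives (1) with $\kappa=c^2c'$.

All observed cells share one time stamp, so $P_a=\mathcal C$ for $a\in\mathcal R$, and $(M,N)$ is attained. The same holds after transposition, so $d=\min\{M,N\}$. Theorem 1 now applies. ∎

## Appendix D. Proof of Theorem 2

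Let $\gamma=\frac1{10}\min\{1,\sqrt{\log\Lambda/d_0}\}$. In model $\theta\in\{0,1\}$, set $u_i=1$ and $v_j=e^{-\theta\gamma}$. Since $1-e^{-\gamma}\ge\gamma/2$, statement (ii) holds. All latent variables and all coins used by the policy belong to $\mathcal F_0$.

*A trial that hides the model.* Fix integers $0\le p\le d_0$ and $1\le q\le d_0$. Let $\phi^{(p)}_\varphi$ be the Gaussian density on $\mathbb R^p$ with mean $e^\varphi\mathbf 1$ and identity covariance, where $\phi^{(0)}_\varphi=1$.

A $(p,q)$-*trial* has a latent variable $\varphi$, uniform on $[-\log2,0]$. Given $\varphi$, it has two independent observations: $X$ with density $\phi^{(p)}_\varphi$, and $X'$ with density $\phi^{(q)}_{\varphi-\theta\gamma}$. Let $\pi(\varphi,x)$ be the joint density of $(\varphi,X)$, extended by zero. Define
$$\pi_0(\varphi,x)=\min\{\pi(\varphi,x),\pi(\varphi+\gamma,x)\},\qquad\pi_1(\varphi,x)=\pi_0(\varphi-\gamma,x),$$
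$$\Pi_\theta(\varphi,x,x')=\pi_\theta(\varphi,x)\,\phi^{(q)}_{\varphi-\theta\gamma}(x'),\qquad\Pi_*=\min\{\Pi_0,\Pi_1\}.$$
Then $\pi_\theta\le\pi$, and $\Pi_1(\varphi,x,x')=\Pi_0(\varphi-\gamma,x,x')$.

In model $\theta$, the policy reveals $X$ and continues with probability $\pi_\theta/\pi$. If it continues, it reveals $X'$ and *keeps* the trial with probability $\Pi_*/\Pi_\theta$. There are three outcomes:

- If the trial stops after $X$, then $X$ has sub-density $\int(\pi-\pi_\theta)\,d\varphi$.
- If it is dropped after $X'$, then $(X,X')$ has sub-density $\int(\Pi_\theta-\Pi_*)\,d\varphi$.
- If it is kept, then $(\varphi,X,X')$ has sub-density $\Pi_*$.

By translation invariance of $d\varphi$, none of these depends on $\theta$.

*Probability of keeping a trial.* The interval $[-\log2+\gamma,-\gamma]$ has prior mass at least $1/2$. For $\varphi$ in this interval, the prior density takes the same value at $\varphi$ and at $\varphi\pm\gamma$. A Gaussian density is log-concave in its mean, so the minimum of $\phi^{(p)}_{\varphi-\gamma},\phi^{(p)}_{\varphi},\phi^{(p)}_{\varphi+\gamma}$ equals the minimum of the outer two.

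Let $\bar\Phi$ be the standard normal tail. For two Gaussians with identity covariance and means at distance $\Delta$, the minimum of the densities integrates to $2\bar\Phi(\Delta/2)$. The relevant distances here are at most $2\gamma\sqrt p$ and $\gamma\sqrt q$. Also, $(x+y)^2/2\le x^2+y^2$ gives $\bar\Phi(x)\ge e^{-x^2}/\sqrt8$. Hence
$$\mathbb P(\text{kept})=\int\Pi_*\ \ge\ \tfrac12\big(2\bar\Phi(\gamma\sqrt{d_0})\big)^2\ \ge\ \tfrac14e^{-2\gamma^2d_0}\ \ge\ \frac1{4\Lambda}.$$
To obtain $K$ kept trials, reserve $80\Lambda K$ independent candidates and run them in turn until $K$ are kept. By Markov's inequality, the supply runs out with probability at most $1/20$.

*Embedding the trials.* Each candidate uses its own rows and takes two rounds. Every latent factor not specified below equals $1$.

- **Case $h\ge N$, so $d_0=k$.** Fix $N$ anchor columns. A candidate is one row with factor $e^\varphi$. Its entries in $k$ prescribed anchor columns form $X$, and its entry in column $j$ is $X'$. This is a $(k,1)$-trial. Keep $h$ of these.

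- **Case $h<N$, so $d_0=hk/N$.** A candidate consists of $d_0$ rows with factor $e^\varphi$ and $k$ columns of its own with factor $e^{-\varphi}/2$. First reveal this $d_0\times k$ block. Its mean is identically $1/2$, so its law depends on neither $\varphi$ nor $\theta$. The rows' entries in column $j$ form $X'$, giving a $(0,d_0)$-trial. Keep $N/k$ of these. They supply $h$ anchor rows and all $N$ anchor columns.

In both cases, obtain the other $M-h$ anchor rows from single-row $(0,1)$-trials, which reveal only column $j$. The candidates occupy at most $80\Lambda M$ rows and $80\Lambda N$ columns, so they can avoid row $i$ and column $j$.

With probability at least $0.9$, neither supply runs out. In that event, a final round reveals the remaining cells of $\mathcal R\times\mathcal C$, together with $\{i\}\times\mathcal C$.

*Verifying (i).* Summarize each trial by its outcome, its revealed values and, if it is kept, its latent variable. These summaries have the same joint law in the two models. The means of the cells in the final round depend only on the latent variables of kept trials. The record is therefore the same function of the summaries and of fresh noise in both models, which proves (i).

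*Verifying (iii).* All factors lie in $[1/2,1]$. Thus (1) holds with $\kappa=1/16$, and every set of anchor rows satisfies the first condition of (2). By construction, $h$ anchor rows have exactly $k$ early columns and the rest have none.

Since $v_b^2\in[1/4,1]$, the pair $(h,k/4)$ is attained, and every attained pair $(h',k')$ has $h'\le h$ and $k'\le4k$. Hence $d_0/4\le d_{\rm col}\le4d_0$. Row $i$ is revealed in the final round, so $d_{\rm row}=\min\{M,N\}$. This proves (iii).

*Conclusion.* By (i), any estimator has the same law in the two models. In at least one of them, it misses the target by half the gap or more with probability at least $1/2$. Intersecting with the event in (iii) leaves probability at least $0.4$. ∎
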